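# The Uncertainty Bellman Equation and the Cost of Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior uncertainty in the value of a policy when the unknown parameters are shared across time-steps. The uncertainty Bellman equation (UBE) bounds this uncertainty in acyclic Markov decision processes, and is usually extended to other processes by unrolling them in time. However, the unrolled copies of a state share their parameters, whereas the proof needs them to be independent. We determine the resulting error up to universal constants.

Let returns lie in $[0,1]$, and let $u$ solve the UBE with inverse counts as the local uncertainty. In the worst case the posterior mean of the value differs from the value of the mean model by $\Theta(\min\{1,\kappa u\})$, and the posterior variance is $\Theta(\min\{1,u+\kappa^2u^2\})$. For Dirichlet posteriors with horizon $H$ and at most $k$ successors per state-action pair,
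$$\kappa=\min\{\sqrt k,\ \log H/\log\log H\}.$$
For linear-Gaussian dynamics with $d$ outputs, $\kappa=\sqrt d$, whatever the horizon and the number of features. It follows that the smallest multiplier making the count-based UBE a valid variance bound is $\Theta(\kappa)$. The upper bounds come with Gaussian tails.

## 1 Introduction

We study a reinforcement learning agent that holds a Bayesian posterior over the dynamics of a Markov decision process (MDP) and wants to know how uncertain the value of a policy is. O'Donoghue et al. (2018) gave an answer that costs one extra dynamic program. Their uncertainty Bellman equation accumulates a local uncertainty along the trajectories of the posterior mean model, and its solution bounds the posterior variance of the Q-values. With Dirichlet posteriors their theorem uses a local uncertainty of order $k/n$, where $k$ is the number of successors and $n$ is the visit count. Their algorithm uses $\beta^2/n$, or $\beta^2\phi^T\Sigma\phi$ with features, and tunes $\beta$.

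The theorem assumes that the MDP is acyclic. So do the tighter equation of Zhou et al. (2020) and the exact equation of Luis et al. (2023a,b). The usual justification is that an MDP becomes acyclic once the time-step is added to the state. But acyclicity enters the proofs by making each transition probability independent of the values downstream of it, and adding a clock does not achieve that, because the $H$ copies of a state have one transition vector between them. What these theorems describe after unrolling is a different posterior, in which the parameters are redrawn at every step.

In this paper we ask how far the true posterior can be from that description, as a function of the number $u$ that the UBE computes. The answer is that the first-order error $\sqrt u$ survives with no dimension factor, and that sharing adds a second-order error $\kappa u$. We find the order of $\kappa$ for tabular and for linear models, with matching upper and lower bounds at every value of $u$.

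The size of $\kappa$ comes from a testing problem. Under the true posterior, two draws from the same transition vector are slightly more likely to agree than they are in the mean model. A policy that notices this can head for an uncertain region that the mean model rarely reaches, and which the UBE therefore barely counts. Noticing takes about $n/\sqrt k$ draws. It also takes memory, and the only memory a Markov policy has when it returns to a state is the $\log H$ bits of the clock. These two constraints give the two terms in $\kappa$.

The effect of shared parameters has been observed before. Mannor et al. (2007) approximate the bias and variance of value estimates to second order. Enriquez and Sabot (2006) compare a lattice walk in a Dirichlet environment with its mean chain. In control with Gaussian process models, treating successive predictions as independent is a common approximation (Deisenroth and Rasmussen, 2011), and Hewing et al. (2020) show by example that it can badly understate uncertainty. Gaussian-type bounds for Dirichlet posteriors with separate parameters at each step appear in Osband and Van Roy (2017) and O'Donoghue (2021). The closest bound we know for shared parameters is the frequentist result of Ren et al. (2021), which we discuss in Section 3.2.

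Our lower bound uses the collision test of Goldreich and Ron (2000), and the role of memory in it parallels the streaming results of Diakonikolas et al. (2019). Our upper bound uses the law of total variance (Sobel, 1982; Azar et al., 2012), the exponential supermartingale of Freedman (1975), and Marton's (1996) method of proving concentration by conditioning on a bad event.

## 2 Problem formulation

We fix a horizon $H$ and a Markov policy $\pi=(\pi^1,\dots,\pi^H)$. Everything is conditioned on the data collected so far, and the policy may depend on those data.

A *node* is a triple $v=(h,s,a)$ of time-step, state and action. At node $v$ the environment draws an *outcome* $x$ from a distribution $P_v^\theta$, where $\theta$ is the unknown parameter. The reward and the next state are known functions of $(v,x)$, and the next action is drawn from the policy. The outcome may be just the next state, or it may also carry a random reward. An episode starts at a fixed node $v_1$ and produces $v_1,x_1,\dots,v_H,x_H$. We write $R$ for its total reward.

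Two laws on episodes matter.

- Under $\mathbb P$, the parameter $\theta$ is drawn once from the posterior and is used for the whole episode.
- Under the *mean model* $\bar{\mathbb P}$, the outcome at $v$ is drawn from $\bar P_v=\mathbb E P^\theta_v$. Equivalently, $\theta$ is redrawn at every step.

The Q-value of the starting node and its mean-model counterpart are
$$Q=\mathbb E[R\mid\theta],\qquad \bar Q=\bar{\mathbb E}R .$$

Given a local uncertainty $\lambda(v)\ge0$, the UBE is
$$u(v)=\lambda(v)+\bar{\mathbb E}\,[\,u(v_{h+1})\mid v_h=v\,],$$
with $u=0$ after step $H$. Put $\lambda_h=\lambda(v_h)$ and $\Lambda_h=\lambda_1+\dots+\lambda_h$. We abbreviate
$$u=u(v_1)=\bar{\mathbb E}\Lambda_H .$$
The starting node is arbitrary, so our bounds apply to every Q-value of the policy.

## 3 The cost of unrolling

In this section we bound $Q-\bar Q$ in terms of $u$. The difficulty is that $u$ is an expectation under the mean model, while the error is incurred under $\mathbb P$, which may visit much more uncertain nodes.

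### 3.1 Posterior bias and variance bounds

**Assumption 1.** The return satisfies $0\le R\le1$ on every trajectory.

For bounded rewards this is a choice of units.

**Assumption 2.** The posterior has one of the following two forms.

*Tabular.* There are finitely many nodes, and node $v$ draws its outcome from a *row* $P_{e(v)}$. The rows are independent, with $P_e\sim\mathrm{Dir}(\alpha_e)$, all $\alpha_e(x)>0$, and count $n_e=\sum_x\alpha_e(x)$. Each row has at most $k$ outcomes and is shared by at most $m$ nodes, where $k\ge2$ and $m\ge16$. We set
$$\lambda(v)=1/n_{e(v)},\qquad \kappa=\min\{\sqrt k,\ \log m/\log\log m\}.$$

*Linear.* The outcome at $v$ is $W\phi(v)+\zeta\in\mathbb R^d$, where $\zeta\sim\mathcal N(0,I)$ is fresh noise and $\phi$ is any measurable feature map into $\mathbb R^D$. The matrix $W$ has mean $\bar W$ and independent Gaussian rows with covariance $\Sigma\succ0$. We set
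$$\lambda(v)=\phi(v)^T\Sigma\phi(v),\qquad\kappa=\sqrt d .$$

An unrolled time-homogeneous MDP is tabular with $m=H$. The tabular form also covers parameters shared between different states. It covers history-dependent policies too, by taking the history as the state. In the linear form $\lambda$ is the inverse-count formula of O'Donoghue et al. (2018), applied here to a regression model of the dynamics. No smoothness is required of the features, the rewards or the policy.

We follow an episode only until it has accumulated a small amount of local uncertainty. Fix $\varepsilon\in(0,1]$ and define
$$t=\frac{\varepsilon}{150\kappa},\qquad \delta=\frac{\varepsilon t}{3}=\frac{\varepsilon^2}{450\kappa},\qquad \tau=\max\{0\le h\le H:\Lambda_h\le\delta\},\qquad \ell=\mathbb E\Lambda_\tau .$$
Let $\mathcal G_h$ be generated by the trajectory through the outcome $x_h$ and the next node $v_{h+1}$, if there is one. Then $\Lambda_h$ and the event $\{h\le\tau\}$ are $\mathcal G_{h-1}$-measurable. In particular $\tau$ is a stopping time.

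The first lemma bounds how far a mean-model prediction drifts under the true posterior.

**Lemma 1.** *Let $F=R$ or $F=1-e^{-\Lambda_H/t}$, and let $f_h=\bar{\mathbb E}[F\mid\mathcal G_h]$. Then*
$$|\mathbb Ef_\tau-f_0|\le25\,\kappa\,\ell .$$

The proof is in the appendix. The right-hand side involves $\ell$, which is an expectation under $\mathbb P$. The second choice of $F$ lets us replace it by $u$.

**Lemma 2.** *We have $\ell\le(1+\varepsilon/2)u$ and $\mathbb P(\tau<H)\le675\,\kappa u/\varepsilon^2$.*

*Proof.* Let $\ell'=\mathbb E\min\{\Lambda_H,\delta\}$, so that $\ell\le\ell'$ and $\mathbb P(\tau<H)\le\ell'/\delta$. Take $F=1-e^{-\Lambda_H/t}$. Then $f_0\le u/t$.

The variable $\min\{\Lambda_H,\delta\}$ is $\mathcal G_\tau$-measurable, and $\delta/t=\varepsilon/3$. Hence
$$f_\tau\ge1-e^{-\min\{\Lambda_H,\delta\}/t}\ge(1-\varepsilon/6)\min\{\Lambda_H,\delta\}/t .$$
Lemma 1 now gives
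$$(1-\varepsilon/6)\,\ell'\le u+25\kappa t\,\ell\le u+(\varepsilon/6)\,\ell' .$$
Therefore $\ell'\le u/(1-\varepsilon/3)\le(1+\varepsilon/2)u$, and both claims follow. $\square$

The last lemma says that the stopped episode has Gaussian posterior fluctuations, with no factor of $\kappa$. It is also proved in the appendix.

**Lemma 3.** *Let $F\in[0,1]$ be $\mathcal G_\tau$-measurable and let $\hat F=\mathbb E[F\mid\theta]$. For $z\ge0$ and either sign,*
$$\mathbb P\Big(\pm(\hat F-\mathbb EF)>\sqrt{e^\delta(z+1)\ell/2}\Big)\le e^{-z}.$$

These lemmas give the upper half of our result.

**Theorem 1 (UBE with shared parameters).** *Under Assumptions 1 and 2,*
$$|\mathbb EQ-\bar Q|\le750\,\kappa u,\qquad \big(\mathbb E(Q-\bar Q)^2\big)^{1/2}\le2\sqrt u+750\,\kappa u. \tag{1}$$
*Moreover, for every $\varepsilon\in(0,1]$, every $z\ge0$ and either sign,*
$$\mathbb P\left(\pm(Q-\bar Q)>\sqrt{\frac{(1+\varepsilon)(z+1)u}{2}}+\frac{750\,\kappa u}{\varepsilon^2}\right)\le e^{-z}. \tag{2}$$

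*Proof.* Define
$$F_-=R\,\mathbf 1\{\tau=H\},\qquad F_+=F_-+\mathbf 1\{\tau<H\}.$$
Both are $\mathcal G_\tau$-measurable and lie in $[0,1]$. Since $F_-\le R\le F_+$, we have $\hat F_-\le Q\le\hat F_+$.

Let $f_h=\bar{\mathbb E}[R\mid\mathcal G_h]$. Then $f_0=\bar Q$, and $f_\tau=F_\pm$ on $\{\tau=H\}$. By Lemmas 1 and 2,
$$|\mathbb EF_\pm-\bar Q|\le25\kappa\ell+\mathbb P(\tau<H)\le750\,\kappa u/\varepsilon^2 .$$
Taking $\varepsilon=1$ gives the first bound in (1). Since $e^\delta\ell\le e^{\varepsilon/450}(1+\varepsilon/2)u\le(1+\varepsilon)u$, Lemma 3 applied to $F_+$ and $F_-$ gives (2).

Finally let $D_\pm=(\pm(Q-\bar Q)-750\kappa u)_+$. With $\varepsilon=1$, (2) says that $\mathbb P(D_\pm^2>(z+1)u)\le e^{-z}$, so $\mathbb ED_\pm^2\le2u$. At most one of $D_+$ and $D_-$ is nonzero, and $|Q-\bar Q|\le750\kappa u+D_++D_-$. The second bound in (1) follows. $\square$

Inequality (2) is a credible bound for the true posterior that needs only the two Bellman recursions for $\bar Q$ and $u$. The factor $1/2$ under the square root cannot be reduced. Indeed, for a single $\mathrm{Beta}(n/2,n/2)$ transition into a unit reward, $(Q-\bar Q)/\sqrt u$ tends to $\mathcal N(0,1/4)$ as $n\to\infty$, and we may then let $z\to\infty$. We have not tried to optimize the constant 750.

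### 3.2 Comparison to existing bounds

A standard way to avoid independence assumptions is to compare the whole trajectory law under $\theta$ with that of a reference model. This can be done through the subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2021) or through the simulation lemma of Kakade et al. (2020). Such arguments pay for the full one-step divergence, whose posterior mean can be of order $k\lambda$ or $d\lambda$. They lead to an error of order $\sqrt{ku}$ or $\sqrt{du}$, and $\sqrt{ku}$ is also what the original UBE gives in the acyclic case.

To certify a root mean square error $\Delta$, these bounds need $u\lesssim\Delta^2/k$ or $u\lesssim\Delta^2/d$. Theorem 1 needs only
$$u\lesssim\min\{\Delta^2,\ \Delta/\kappa\},$$
and Section 4 shows that no weaker condition on $u$ suffices for small $\Delta$.

Ren et al. (2021) study the frequentist plug-in estimate in a time-homogeneous MDP. They obtain an error of $\sqrt{H/n_{\min}}$ times a factor polylogarithmic in the horizon and the numbers of states and actions, where $n_{\min}$ is the smallest count. Theorem 1 is Bayesian, so neither result implies the other. It replaces $H/n_{\min}$ by $u\le H/n_{\min}$, which can be small even when some counts are tiny. It also does not depend on the numbers of states and actions, and it confines the horizon factor to the second-order term.

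**Separate posteriors on rewards.** O'Donoghue et al. (2018) give the mean rewards their own posterior. Consider a time-homogeneous tabular MDP whose mean rewards $\mu_e\in[-R_{\max},R_{\max}]$ are independent of each other and of the transitions, with $\operatorname{var}\mu_e\le\sigma_r^2/n_e$. With $Q_{\max}=HR_{\max}$ we have, in the original units,
$$\big(\mathbb E(Q-\bar Q)^2\big)^{1/2}\le\Big(7Q_{\max}+\sigma_r\sqrt{3H/2}\Big)\sqrt u+3000\,Q_{\max}\kappa u .$$

To see this, take $\varepsilon=1$ and split the error into three parts.

1. With $\mu$ replaced by its mean, (1) bounds the $L^2$ error by $2Q_{\max}(2\sqrt u+750\kappa u)$.
2. The reward error up to time $\tau$ is $\sum_eN_e(\mu_e-\mathbb E\mu_e)$, where $N_e\le H$ is the expected number of uses of row $e$ up to $\tau$, given the transitions $P$. Its second moment is at most $H\sigma_r^2\ell\le\frac32H\sigma_r^2u$.
3. The reward error after $\tau$ is at most $2Q_{\max}\mathbb P(\tau<H\mid P)$. By Lemmas 2 and 3, this conditional probability has $L^2$ norm at most $675\kappa u+\sqrt{2u}$.

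Adding the three parts gives the bound.

## 4 Attaining the bounds

We now show that the bias and variance bounds of Theorem 1 have the right order for all parameter values.

**Theorem 2 (Matching lower bounds).** *There is a universal $c>0$ with the following property. Fix $k\ge2$ and $m\ge16$ in the tabular case, or $d\ge1$ in the linear case. For every $U>0$, the suprema over instances with $u\le U$ satisfy*
$$\sup|\mathbb EQ-\bar Q|\ge c\min\{1,\kappa U\},\qquad\sup\operatorname{var}Q\ge c\min\{1,\ U+\kappa^2U^2\}.$$
*In the tabular case it is enough to use time-homogeneous MDPs with horizon $H=m$, one independent row per state-action pair, and known rewards in $\{0,1/H\}$.*

*Proof.* In all our examples the agent either earns nothing or wins a fixed prize $r_*\in[1/2,1]$. In the tabular case, winning means entering an absorbing state that pays $1/H$ per step, at a fixed time no later than $H/2$. Known moves are rows with one outcome and a count so large that their contribution to $u$ is as small as we like. In the linear case known moves have $\phi=0$.

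**A single coin.** For each $\lambda\in(0,1]$ there is a coin with local uncertainty $\lambda$ whose probability of heads $B$ has mean $1/2$ and variance at least $\lambda/16$.

- In the tabular case take $B\sim\mathrm{Beta}(\frac1{2\lambda},\frac1{2\lambda})$. Its variance is $\lambda/(4+4\lambda)$.
- In the linear case take $\bar W=0$, and declare heads if the first coordinate of the outcome is positive. The bivariate normal orthant formula gives $\operatorname{var}B=\frac1{2\pi}\arcsin\frac{\lambda}{1+\lambda}$.

Let $\lambda=\min\{1,U/3\}$. Paying the prize for one head gives $\operatorname{var}Q\ge\lambda/64$. Tossing the same coin twice and paying for two heads gives $\mathbb EQ-\bar Q=r_*\operatorname{var}B\ge\lambda/32$. So both suprema are at least a constant times $\min\{1,U\}$. This proves the theorem when $\kappa<90$, and it supplies the term $U$ in general. From now on let $\kappa\ge90$.

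**Amplifying a test.** For an integer $N\ge30$, call a fragment of an MDP and policy an *$N$-test* if it has three properties:

- it accumulates local uncertainty at most $16/N$ and ends in "pass" or "fail";
- it passes with probability at most $2/5$ under $\bar{\mathbb P}$;
- it passes with probability at least $3/5$ under $\mathbb P$.

We construct $N$-tests with $N\ge\kappa/4$ below. Given them, start with a score of 1 and run tests one after another, each with its own independent parameters. A pass adds 1 to the score and a fail subtracts 1. If the score reaches 0, the agent stops and earns nothing.

If the agent survives $N$ tests, it tosses a fresh coin and wins on heads. We choose this coin to have $B$ uniform on $[0,1]$, which corresponds to $\lambda=1/2$ in the tabular case and $\lambda=1$ in the linear case.

Under either law the test results are independent. Under $\bar{\mathbb P}$ the score has drift at most $-1/5$, so the expected number of tests is at most 5. The agent therefore survives with probability at most $5/N\le1/6$, and $u\le85/N$ apart from known moves. Under $\mathbb P$ the process $(2/3)^{\text{score}}$ is a supermartingale, so the agent survives with probability at least $1/3$.

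Write $Q=r_*SB$, where $S$ is the survival probability given $\theta$ and is independent of $B$. Then
$$\mathbb EQ-\bar Q\ge\frac{r_*}2\Big(\frac13-\frac16\Big)\ge\frac1{24},\qquad \operatorname{var}Q\ge\frac{r_*^2\,\mathbb ES^2}{12}\ge\frac1{432}.$$

Now let the policy enter this construction with probability $p=\min\{1,NU/86\}$, and earn nothing otherwise. Then $u\le U$, the bias is at least $p/24$, and the variance is at least $p^2/432$. Since $N\ge\kappa/4$, these are the required bounds. It remains to build the tests.

**Tabular test.** Let
$$N=\Big\lfloor\min\Big\{\sqrt k,\ \frac{\log H}{3\log\log H}\Big\}\Big\rfloor .$$
Then $N\ge\max\{30,\kappa/4\}$, $N^2\le k$ and $N^{3N}\le H$.

The test has a *hub* state whose row is $\mathrm{Dir}(1,\dots,1)$ on $N^2$ successor states. It draws from this row $N$ times, at a total local uncertainty of $1/N$, and passes if some successor is repeated. The probabilities of no repeat under $\bar{\mathbb P}$ and $\mathbb P$ are, respectively,
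$$\prod_{i=0}^{N-1}\Big(1-\frac i{N^2}\Big)\ge e^{-1/2}>\frac35,\qquad\prod_{i=0}^{N-1}\frac{N^2-i}{N^2+i}\le e^{-(1-1/N)}<\frac25 .$$
Here we used $1-y\ge e^{-y/(1-1/N)}$ for $0\le y\le1/N$, and $(1-y)/(1+y)\le e^{-2y}$.

A Markov policy must carry out this test although the hub is a single state. We store the earlier draws in the clock. Regard the successors as letters, and list all words of length less than $N$ in depth-first order, starting with the empty word. Give the word $\omega$ of rank $i\ge0$ the time slot $h(\omega)=h_0+3i$, where $h_0$ is the start time of the test. We arrange that an agent whose draws so far spell $\omega$ makes its next draw at time $h(\omega)$.

Suppose that this draw is $x$. At time $h(\omega)+1$ the agent is in state $x$, so its time and state determine the word $\omega x$. If $\omega x$ has length $N$, the policy knows the result of the test and exits accordingly. Otherwise it moves to a waiting state labelled $(|\omega x|,x)$, where it arrives at time $h(\omega)+2$.

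In waiting state $(i,x)$ the policy stays put, except that it moves to the hub at each time $h(\omega')-1$ for which $\omega'$ has length $i$ and ends in $x$. Every word listed strictly between $\omega$ and $\omega x$ begins with $\omega y$ for some letter $y\ne x$. No such word has length $|\omega x|$ and ends in $x$. The agent therefore returns to the hub exactly at time $h(\omega x)$, as required.

Each test fits in a window of $3N^{2N}$ steps. We use a separate copy of the test for each pair of stage and score, and each copy has an entry state where the agent waits for its window to open. The whole construction has $O(N^5)$ states and takes at most $3N^{2N+1}+5\le H/2$ steps. Only the policy depends on time.

**Linear test.** Let $N=\lfloor\sqrt d\rfloor$, $\bar W=0$, $\Sigma=I$ and $\lambda=8/\sqrt d$. Each test has its own coordinate vector in feature space, and uses $\sqrt\lambda$ times that vector as its feature. The test draws an outcome $x$, records it in the state, and draws a second outcome $x'$. It passes if $\langle x,x'\rangle\ge d\lambda/2$. Its total local uncertainty is $2\lambda\le16/N$.

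The inner product has mean $0$ under $\bar{\mathbb P}$ and mean $d\lambda$ under $\mathbb P$. Under both laws its variance is at most $d((1+\lambda)^2+\lambda^2)\le5d$. By Chebyshev's inequality each error probability is at most $20/(d\lambda^2)=20/64<2/5$. $\square$

We can now say how large the multiplier $\beta^2$ in the count-based UBE has to be.

**Corollary 1.** *For given $(k,m)$ or $d$, the smallest $\beta^2$ such that $\operatorname{var}Q\le\beta^2u$ on every instance is $\Theta(\kappa)$.*

*Proof.* By (1), and because $\operatorname{var}Q\le1$ and $\min\{1,y^2\}\le y$ for $y\ge0$,
$$\operatorname{var}Q\le8u+\min\{1,\ 2(750\kappa u)^2\}\le(8+750\sqrt2\,\kappa)\,u .$$
For the lower bound, take $U=1/\kappa$ in Theorem 2. $\square$

## 5 Conclusion

We determined how much the uncertainty Bellman equation can miss when the copies of a state share their parameters. The error is of second order in the standard deviation $\sqrt u$. Once $u\le1/\kappa^2$, a universal constant times the count-based UBE bounds the true posterior variance. The discrepancy is largest near $u=1/\kappa$, where it reaches a factor of order $\kappa$.

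In tabular problems this factor grows very slowly with the horizon. In linear models it is already of order $\sqrt d$ at a horizon of order $\sqrt d$. Our results concern a fixed policy, as the original equation does. We do not treat the posterior of the optimal value or the regret of any exploration scheme.

## Appendix

Throughout, $p_h$ is the law of $x_h$ given $\mathcal G_{h-1}$ under $\mathbb P$. We write $pg$ for the mean of a function $g$ under a law $p$. A process is *predictable* if its value at step $h$ is $\mathcal G_{h-1}$-measurable. Empty maxima are zero.

### A summation lemma

**Lemma 4.** *Let $f_h\in[0,1]$ be adapted, and put*
$$b_h=\mathbb E[f_h-f_{h-1}\mid\mathcal G_{h-1}],\qquad\sigma_h^2=\operatorname{var}(f_h\mid\mathcal G_{h-1}).$$
*Let $\gamma_h,w_h\ge0$ be predictable. Suppose that $|b_h|\le\gamma_h+w_h\sigma_h^2$ whenever $h\le\tau$ and $w_h\le1/2$. Then*
$$|\mathbb Ef_\tau-f_0|\le2\,\mathbb E\sum_{h\le\tau}\gamma_h+3\,\mathbb E\max_{h\le\tau}w_h .$$

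*Proof.* Replacing $w_h$ by its running maximum preserves the hypothesis, so assume that $w$ is nondecreasing, with $w_0=0$. Let $\tau'$ be the last $h\le\tau$ with $w_h\le1/2$. The event $\{h\le\tau'\}$ belongs to $\mathcal G_{h-1}$.

Put $J_h=f_h(1-f_h)\in[0,1/4]$. Expanding the square gives
$$\mathbb E[J_{h-1}-J_h\mid\mathcal G_{h-1}]=\sigma_h^2+b_h^2-(1-2f_{h-1})b_h\ge\sigma_h^2-|b_h| .$$
Summation by parts gives
$$\sum_{h\le\tau'}w_h(J_{h-1}-J_h)=\sum_{h\le\tau'}(w_h-w_{h-1})J_{h-1}-w_{\tau'}J_{\tau'}\le\frac{w_\tau}4 .$$
Hence $T=\mathbb E\sum_{h\le\tau'}|b_h|$, which is finite, satisfies
$$T\le\mathbb E\sum_{h\le\tau}\gamma_h+\frac14\mathbb Ew_\tau+\frac T2 .$$
Finally, $|\mathbb Ef_{\tau'}-f_0|\le T$ and $|\mathbb Ef_\tau-\mathbb Ef_{\tau'}|\le\mathbb P(w_\tau>1/2)\le2\,\mathbb Ew_\tau$. Adding the two bounds proves the lemma. $\square$

### Proof of Lemma 1

Conditioning $f_h$ on $(\mathcal G_{h-1},x_h)$ only averages over the next action, so it gives the same result under $\mathbb P$ and $\bar{\mathbb P}$. By the Markov property of the mean model, this conditional expectation is a predictable term plus $c_h\,g_{v_h}(x_h)$, where the functions $g_v$ are nonrandom.

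- For $F=R$, take $c_h=1$ and let $g_v(x)$ be the mean-model expected reward from step $h$ onward, given $v_h=v$ and $x_h=x$.
- For $F=1-e^{-\Lambda_H/t}$, take $c_h=e^{-\Lambda_h/t}$ and $g_v(x)=-\bar{\mathbb E}[e^{-(\Lambda_H-\Lambda_h)/t}\mid v_h=v,\,x_h=x]$.

We discard unreachable nodes. In both cases the values of each $g_v$ then lie in an interval of length 1. For $h\le\tau$ we have $1/2\le c_h\le1$, because $\delta/t\le1/3$. Since $f$ is a martingale under $\bar{\mathbb P}$, the quantities in Lemma 4 satisfy
$$b_h=c_h\,(p_h-\bar P_{v_h})g_{v_h},\qquad\sigma_h^2\ge c_h^2\operatorname{var}_{p_h}g_{v_h}. \tag{3}$$

**Reduction for the square-root bounds.** Let $K=k$ or $K=d$, and let $\chi_h^2=\int(\bar P_{v_h}-p_h)^2/p_h$. Suppose that a predictable process $X_h\ge0$ satisfies
$$\chi_h^2\le\lambda_hX_h\quad\text{whenever }h\le\tau\text{ and }X_h\le12\sqrt K,\qquad\quad\mathbb E\max_{h\le\tau}X_h\le97K\ell . \tag{4}$$
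At those steps, (3) and the Cauchy–Schwarz inequality give
$$|b_h|\le\sigma_h\sqrt{\lambda_hX_h}\le6\sqrt K\,\lambda_h+\frac{X_h}{24\sqrt K}\,\sigma_h^2 .$$
Lemma 4 then yields $|\mathbb Ef_\tau-f_0|\le(12+97/8)\sqrt K\,\ell\le25\sqrt K\,\ell$. We verify (4) for each model, and then prove the tabular bound that involves $m$.

**Tabular bound in terms of $k$.** Write $\bar P_e=\alpha_e/n_e$ and $p_{e,h}=\mathbb E[P_e\mid\mathcal G_h]$. Given $\mathcal G_h$ the rows are independent Dirichlet vectors, with the observed counts added to $\alpha_e$.

Suppose that step $h$ uses row $e$, which has been used $j$ times before, and write $n=n_e$ and $\alpha=\alpha_e$. Then $p_h=p_{e,h-1}$, the other rows are not updated, and
$$p_{e,h}-p_{e,h-1}=\frac{\mathbf 1_{x_h}-p_h}{n+j+1}. \tag{5}$$
If $h\le\tau$, then $j/n\le\Lambda_h\le1$.

Define a vector-valued martingale, indexed by all rows and their outcomes, by
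$$\xi_h(e,x)=\frac{n_e\,(p_{e,h}(x)-\bar P_e(x))}{\sqrt{\alpha_e(x)+1}},\qquad \xi_0=0 .$$
For the current row, $np_h(x)\le(\alpha(x)+1)(1+|\xi_{h-1}(e,x)|)$. Using (5) and $|y|\le2+y^2/8$,
$$\mathbb E\big[\|\xi_h-\xi_{h-1}\|^2\mid\mathcal G_{h-1}\big]\le\sum_x\frac{p_h(x)}{\alpha(x)+1}\le\lambda_h\Big(3k+\frac{\|\xi_{h-1}\|^2}8\Big).$$
Let $Z=\max_{h\le\tau}\|\xi_h\|^2$, which is bounded. Doob's $L^2$ inequality and $\Lambda_\tau\le1$ give
$$\mathbb EZ\le4\,\mathbb E\|\xi_\tau\|^2\le12k\ell+\tfrac12\mathbb EZ,$$
so $\mathbb EZ\le24k\ell$.

For $h\le\tau$ we have
$$n\chi_h^2=\sum_x\frac{(\alpha(x)+1)\,\xi_{h-1}(e,x)^2}{np_h(x)} .$$
If $\alpha(x)\ge1$, or if $x$ has already been drawn from this row, then $np_h(x)\ge(\alpha(x)+1)/4$ and the term for $x$ is at most $4\xi_{h-1}(e,x)^2$. Otherwise $\alpha(x)<1$ and $p_h(x)=\alpha(x)/(n+j)$, so the term equals
$$\frac{\alpha(x)j^2}{n(n+j)}\le \frac jn\le\Lambda_h .$$
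Thus (4) holds with $X_h=4\|\xi_{h-1}\|^2+k\Lambda_h$.

**Linear bound.** Given $\mathcal G_h$, the rows of $W$ are independent Gaussian vectors with a common covariance $\Sigma_h\preceq\Sigma$. Let $W_h$ be the conditional mean. Write $\phi=\phi(v_h)$ and $\lambda'=\phi^T\Sigma_{h-1}\phi\le\lambda_h$. Then
$$\bar P_{v_h}=\mathcal N(\bar W\phi,(1+\lambda_h)I),\qquad p_h=\mathcal N(W_{h-1}\phi,(1+\lambda')I),$$
$$W_h-W_{h-1}=\frac{(x_h-W_{h-1}\phi)\,\phi^T\Sigma_{h-1}}{1+\lambda'} .$$

Consider the martingale $\xi_h=(W_h-\bar W)\Sigma^{-1/2}$ with the Frobenius norm. Since $\Sigma^{-1}\preceq\Sigma_{h-1}^{-1}$,
$$\mathbb E\big[\|\xi_h-\xi_{h-1}\|^2\mid\mathcal G_{h-1}\big]=\frac{d\,\phi^T\Sigma_{h-1}\Sigma^{-1}\Sigma_{h-1}\phi}{1+\lambda'}\le d\lambda_h .$$
By Doob's inequality, $X_h=4\|\xi_{h-1}\|^2+2d\Lambda_h$ satisfies $\mathbb E\max_{h\le\tau}X_h\le18d\ell$.

Now let $h\le\tau$, and put $\rho=(\lambda_h-\lambda')/(1+\lambda')$, so that $0\le\rho\le\lambda_h\le1/2$. The difference of means $y=(W_{h-1}-\bar W)\phi$ satisfies $\|y\|^2\le\lambda_h\|\xi_{h-1}\|^2$. A Gaussian integral gives
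$$\log(1+\chi_h^2)=-\frac d2\log(1-\rho^2)+\frac{\|y\|^2}{(1+\lambda')(1-\rho)}\le d\lambda_h^2+2\lambda_h\|\xi_{h-1}\|^2\le\frac{\lambda_hX_h}2 .$$
If $X_h\le12\sqrt d$, the right-hand side is at most $6\sqrt d\,\delta\le1$. Since $e^s-1\le2s$ on $[0,1]$, we get $\chi_h^2\le\lambda_hX_h$. This proves (4).

**Tabular bound in terms of $m$.** Let $\eta=\log\log m$ and $\psi=e^\eta-1-\eta\le\log m$. For a node $v$ with row $e$ and a choice of sign, consider
$$\exp\Big(\pm\eta\,n_e(p_{e,h}-\bar P_e)g_v-\psi\sum_{i\le h:\ e(v_i)=e}\operatorname{var}_{p_i}g_v\Big).$$
By (5), the martingale $n_e(p_{e,h}-\bar P_e)g_v$ moves only when row $e$ is used. Its increment at such a step $h$ has absolute value at most 1 and conditional variance at most $\operatorname{var}_{p_h}g_v$. Since $e^{\eta y}\le1+\eta y+\psi y^2$ for $y\le1$, the displayed process is a supermartingale.

Let $M_{e,h}$ be the average of these processes over both signs and all nodes with row $e$. There are at most $2m$ of them, and $M_{e,h}=1$ until row $e$ is first used.

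Suppose that step $h\le\tau$ uses row $e$, with $n$ and $j$ as before. As $j\le n$, every earlier step $i$ that used this row has $p_i\le2p_h$ pointwise. A variance is the minimum over constants of a mean squared deviation, so $\operatorname{var}_{p_i}g\le2\operatorname{var}_{p_h}g$ for every $g$. Keeping one term of the average $M_{e,h-1}$ therefore gives
$$\eta n\,|(p_h-\bar P_e)g_{v_h}|\le\log(2mM_{e,h-1})+2\psi j\operatorname{var}_{p_h}g_{v_h}.$$
Now use $\log(2mM)\le2\log m+M/m$, together with (3) and $1/2\le c_h\le1$. We obtain $|b_h|\le\gamma_h+w_h\sigma_h^2$, where
$$\gamma_h=\frac{\lambda_h}\eta\Big(2\log m+\frac{M_{e(v_h),h-1}}m\Big),\qquad w_h=\frac{4\psi}\eta\Lambda_h .$$

To sum the terms involving $M$, fix a row $e$ and let $h_i$ be the time of its $i$th use, or $H+1$ if there is none. Each node is visited at most once, so only $i\le m$ matters. The times $h_i-1$ are stopping times, and $\{h_i\le\tau\}\subseteq\{h_1\le\tau\}\in\mathcal G_{h_1-1}$. Optional stopping gives
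$$\mathbb E\big[\mathbf 1\{h_i\le\tau\}\,M_{e,h_i-1}\big]\le\mathbb P(h_1\le\tau).$$
Summing over $i$ and $e$,
$$\mathbb E\sum_{h\le\tau}\frac{\lambda_hM_{e(v_h),h-1}}m\le\sum_e\frac{\mathbb P(\text{row }e\text{ is used by time }\tau)}{n_e}\le\ell .$$
Hence $\mathbb E\sum_{h\le\tau}\gamma_h\le3\ell\log m/\eta$ and $\mathbb E\max_{h\le\tau}w_h\le4\ell\log m/\eta$. Lemma 4 gives
$$|\mathbb Ef_\tau-f_0|\le18\,\frac{\log m}{\log\log m}\,\ell .$$
Together with the bound $25\sqrt k\,\ell$, this completes the proof. $\square$

### Proof of Lemma 3

Let $A$ be an event determined by $\theta$, with $\mathbb P(A)=e^{-z_A}>0$. Put $Y_h=\mathbb P(A\mid\mathcal G_h)$ and $I_h=-\log Y_h\ge0$. Let $q_h$ be the law of $x_h$ given $\mathcal G_{h-1}$ and $A$. In both models $p_h$ and $q_h$ have positive densities. The choice of action does not depend on $\theta$, so Bayes' rule gives $Y_h/Y_{h-1}=q_h(x_h)/p_h(x_h)$. We claim that
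$$\mathbb E[I_h-I_{h-1}\mid\mathcal G_{h-1}]=\mathrm{KL}(p_h\,\|\,q_h)\le\lambda_hI_{h-1}. \tag{6}$$
Only the inequality needs proof. We condition on $\mathcal G_{h-1}$ while proving it.

**Tabular case.** The current row is $P\sim\mathrm{Dir}(n'p_h)$ for some $n'\ge1/\lambda_h$. For every positive function $g$,
$$\mathbb E\,(Pg)^{-n'}=\prod_xg(x)^{-n'p_h(x)} .$$
This identity is classical (Cifarelli and Regazzini, 1990), and related Dirichlet tail bounds are used by Tiapkin et al. (2022). To verify it, take independent $G_x\sim\mathrm{Gamma}(n'p_h(x),1)$ and $P=G/\sum_xG_x$, which is independent of $\sum_xG_x$. Both sides then equal $\mathbb E\exp(-\sum_x(g(x)-1)G_x)$.

Choose $g=p_h/q_h$. The right-hand side is $\exp(-n'\,\mathrm{KL}(p_h\|q_h))$. Since $\mathbb E[Pg\mid A]=q_hg=1$, Jensen's inequality shows that the left-hand side is at least $Y_{h-1}$. This proves (6).

**Linear case.** The vector $W\phi(v_h)$ has a Gaussian law $\nu$ with covariance $\lambda'I$, where $\lambda'\le\lambda_h$. Its law $\nu_A$ given $A$ has density at most $1/Y_{h-1}$ with respect to $\nu$, so $\mathrm{KL}(\nu_A\|\nu)\le I_{h-1}$.

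Talagrand's (1996) inequality states that a Gaussian law $\nu$ with covariance $\lambda'I$ and any other law $\nu_A$ admit a coupling $(y,y')$ with $\mathbb E\|y-y'\|^2\le2\lambda'\,\mathrm{KL}(\nu_A\|\nu)$. The laws $p_h$ and $q_h$ are the corresponding mixtures of $\mathcal N(y,I)$ and $\mathcal N(y',I)$. By joint convexity of relative entropy,
$$\mathrm{KL}(p_h\|q_h)\le\tfrac12\mathbb E\|y-y'\|^2\le\lambda_hI_{h-1},$$
which is (6).

**Concentration.** By (6) and $e^{-\lambda}(1+\lambda)\le1$, the process $e^{-\Lambda_h}I_h$ is a nonnegative supermartingale. Let $L=Y_\tau/Y_0$, which is the density of $\mathbb P(\cdot\mid A)$ with respect to $\mathbb P$ on $\mathcal G_\tau$. Then $I_\tau=z_A-\log L$, and optional stopping gives
$$\mathbb E[-e^{-\Lambda_\tau}\log L]\le z_A\,\mathbb E[1-e^{-\Lambda_\tau}]\le z_A\ell .$$
Since $\mathbb EL=1$, we also have $\mathbb E[e^{-\Lambda_\tau}(L-1)]\le1-\mathbb Ee^{-\Lambda_\tau}\le\ell$. Add these two bounds, and use $L-1-\log L\ge0$ and $\Lambda_\tau\le\delta$. The result is
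$$\mathbb E[-\log L]=\mathbb E[L-1-\log L]\le e^\delta(z_A+1)\ell .$$
The left-hand side is the relative entropy of $\mathbb P$ with respect to $\mathbb P(\cdot\mid A)$ on $\mathcal G_\tau$. Pinsker's inequality therefore gives
$$\mathbb E[\hat F\mid A]-\mathbb EF=\mathbb E[F\mid A]-\mathbb EF\le\sqrt{e^\delta(z_A+1)\ell/2}.$$

Now take $A=\{\hat F-\mathbb EF>\sqrt{e^\delta(z+1)\ell/2}\}$. If $\mathbb P(A)>e^{-z}$, then $z_A<z$, and the last display contradicts the definition of $A$. This proves the bound on the upper tail. The lower tail follows by replacing $F$ with $1-F$. $\square$
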